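# A BRACHISTOCHRONE LAW FOR THE SOLUTION PATHS OF THE DOUBLY REGULARIZED SUPPORT VECTOR MACHINE

Claude

*Autonomous unpublished manuscript*

*Abstract:* The doubly regularized support vector machine (DrSVM) has two tuning parameters, $\lambda_1$ for the $L_1$-norm penalty and $\lambda_2$ for the $L_2$-norm penalty. It is computed by following piecewise linear paths, which have been conjectured to take $O(\min(n,p))$ steps. We determine the number of steps, up to constant factors, in every direction of the tuning plane. Our setting is the DrSVM without intercept, two Gaussian classes with correlated variables, $p$ proportional to $n$, and $\lambda_1$ in a window of order $\sqrt n$. The number of steps along a line segment is its length in a rescaled brachistochrone metric. In particular, with $\lambda_2=O(n)$ fixed, crossing the window takes order $n^{3/2}/\sqrt{1+\lambda_2}$ steps, so the conjecture fails on typical data when $\lambda_2=o(n)$. With $\lambda_1$ fixed, the whole path down to the $L_1$-norm SVM takes only order $n$ steps. We also find routes of optimal order between any two fits, and show that the solution surface over the window has order $n^2\log n$ pieces.

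*Key words and phrases:* Average-case complexity, elastic net, Kac–Rice formula, parametric programming, solution path, SVM.

## 1. Introduction

The DrSVM of Wang, Zhu and Zou (2006) is a classification method that combines the hinge loss with the elastic-net penalty (Zou and Hastie (2005)). For inputs $x_i\in\mathbb R^p$ and labels $y_i\in\{1,-1\}$, its version without intercept is

$$\min_{\beta}\ \sum_{i=1}^n[1-y_ix_i^\top\beta]_+ +\frac{\lambda_2}{2}\|\beta\|_2^2+\lambda_1\|\beta\|_1. \tag{1}$$

This is a quadratic program when $\lambda_2>0$. When $\lambda_2=0$ it is a linear program, the $L_1$-norm SVM (Zhu, Rosset, Hastie and Tibshirani (2004)).

Wang, Zhu and Zou (2006) gave two algorithms, one that varies $\lambda_1$ and one that varies $\lambda_2$. Each takes a *step* whenever a variable enters or leaves the model, or a data point enters or leaves the elbow of the hinge loss. A step costs $O(n^2)$ operations when $p$ is proportional to $n$. They left the number of steps open, and suggested from experience that it is $O(\min(n,p))$.

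### 1.1. The number of steps

Linear growth has been reported for many path algorithms, including those for the standard SVM (Hastie, Rosset, Tibshirani and Zhu (2004)) and for sparse linear programs (Pang, Vanderbei, Liu and Zhao (2017)). Specially constructed data can force exponentially many steps (Gärtner, Jaggi and Maria (2012) and Mairal and Yu (2012)).

For randomly perturbed data, polynomial upper bounds are known for the lasso (Li and Singer (2018)) and for the shadow vertex simplex method (Spielman and Teng (2004) and Bach and Huiberts (2025)). The closest sharp result is that of Borgwardt (1987), where the exponent $3/2$ in the dimension appears for shadows of Gaussian polyhedra as the number of constraints tends to infinity. The partition of the tuning plane for elastic-net regression was studied by Balcan, Khodak, Sharma and Talwalkar (2022).

Reaching a linear program through quadratic programs is an old idea (Mangasarian and Meyer (1979) and Madsen, Nielsen and Pınar (1996)). We know of no earlier result that gives the typical number of steps across the passage from one kind of program to the other.

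### 1.2. The brachistochrone law

We use two Gaussian classes, as in the simulations of Wang, Zhu and Zou (2006). Given the labels, the inputs are independent and, for a fixed $\kappa>1$,

$$x_i\sim N(y_i\mu,\Sigma),\qquad \|\mu\|_2\le\kappa,\qquad \kappa^{-1}I\preceq\Sigma\preceq\kappa I,\qquad \kappa^{-1}\le p/n\le\kappa. \tag{2}$$

The pair $\lambda=(\lambda_1,\lambda_2)$ ranges over the *window*

$$\Lambda=[K_0\sqrt n,\,K\sqrt n]\times[0,Kn].$$

Here $K_0$ is a constant determined by $\kappa$, and $K>K_0$ is any constant. In this window the DrSVM keeps a positive fraction of the variables and removes at least half of them. For a route $\gamma$ in $\Lambda$, put

$$T(\gamma)=\sqrt n\int_\gamma\frac{|d\lambda|_n}{\sqrt{1+\lambda_2}},\qquad\text{where } |\lambda|_n=(n\lambda_1^2+\lambda_2^2)^{1/2}. \tag{3}$$

The integral is the travel time of a bead whose speed is the square root of its depth $1+\lambda_2$. This is the functional of Bernoulli's brachistochrone problem.

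In this paper, we show that the number of steps along a segment is of order $T(\gamma)$. Table 1 lists the resulting orders. Thus the $L_2$-norm penalty, which was introduced for its grouping effect, also shortens the path by a factor of up to $\sqrt n$.

Table 1. Orders of complexity under (2). Each is both an upper and a lower bound.

| Task | Steps or pieces |
|---|---|
| Cross the window with $\lambda_2=0$ | $n^{3/2}$ |
| Cross the window with $\lambda_2\le Kn$ fixed | $n^{3/2}/\sqrt{1+\lambda_2}$ |
| Decrease $\lambda_2$ from $\infty$ to $0$ with $\lambda_1$ fixed | $n$ |
| Visit $J$ equally spaced $L_1$-norm SVMs by the best fixed route, $2\le J\le n$ | $n\sqrt J$ |
| Describe the solution over all of $\Lambda$ | $n^2\log n$ |

The mechanism is as follows. The selected variables outnumber the elbow points by about $\lambda_2$. When $\lambda_2$ is small, the matrix that they index is nearly square and hence ill conditioned. The dual solution then moves quickly, and variables repeatedly enter and leave the model.

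Section 2 states the results. Section 3 derives the distribution of the fitted DrSVM, and Section 4 uses it to count steps. Section 5 discusses what remains open.

## 2. Complexity of the DrSVM Algorithms

Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$ and $K$, and $n\ge C$. The symbols $\lesssim$ and $\asymp$ hide such constants. We write $\|\cdot\|$ for the Euclidean or operator norm, $E[X;B]=E[X1_B]$, and $(k)_j=k(k-1)\cdots(k-j+1)$.

### 2.1. Cells and steps

Let $Z$ have rows $z_i=y_ix_i$, which are independent $N(\mu,\Sigma)$. Put $m=Z\beta$ and $u=Z^\top\alpha$. Then $\beta$ solves (1) if and only if there is an $\alpha\in[0,1]^n$ such that

- $\alpha_i=1$ when $m_i<1$, and $\alpha_i=0$ when $m_i>1$;
- $u_j=\lambda_1\operatorname{sign}(\beta_j)+\lambda_2\beta_j$ when $\beta_j\ne0$, and $|u_j|\le\lambda_1$ when $\beta_j=0$.

A *pattern* $\omega$ consists of a partition of the data points into $\mathcal L,\mathcal E,\mathcal R$ (left, elbow, right), a set $\mathcal V$ of active variables with $|\mathcal V|\ge|\mathcal E|$, and signs $s\in\{1,-1\}^{\mathcal V}$. Write

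$$\ell=|\mathcal L|,\quad e=|\mathcal E|,\quad v=|\mathcal V|,\quad k=v-e,\quad A=Z_{\mathcal{EV}},\quad b=Z_{\mathcal{LV}}^\top\mathbf 1.$$

Almost surely the data are in *general position*: every submatrix of $Z$ has full rank, and no submatrix with more rows than columns has $\mathbf 1$ in its range. We assume this from now on.

The *candidate* of $\omega$ has $\alpha=1$ on $\mathcal L$, $\alpha=0$ on $\mathcal R$, $\beta=0$ off $\mathcal V$, and

$$A^\top\alpha_{\mathcal E}+b=\lambda_1s+\lambda_2\beta_{\mathcal V},\qquad A\beta_{\mathcal V}=\mathbf 1. \tag{4}$$

The determinant of this system has absolute value $\lambda_2^k\det(AA^\top)$, with $0^0=1$. So the candidate is defined when $\lambda_2>0$ or $k=0$, and

$$\alpha_{\mathcal E}=(AA^\top)^{-1}\{A(\lambda_1s-b)+\lambda_2\mathbf 1\}.$$

Hence $\alpha$, $u$, $\lambda_2\beta$ and $\lambda_2m$ are affine in $\lambda$, and $\beta$ is constant if $k=0$. Let $P$ be the projection onto the null space of $A$. The derivatives in a direction $\dot\lambda$ satisfy

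$$\dot\alpha_{\mathcal E}=(AA^\top)^{-1}Aw,\qquad \lambda_2\dot\beta_{\mathcal V}=-Pw,\qquad\text{where } w=\dot\lambda_1s+\dot\lambda_2\beta_{\mathcal V}. \tag{5}$$

The *slacks* of $\omega$ are $1-m_i$ for $i\in\mathcal L$, $m_i-1$ for $i\in\mathcal R$, and $\lambda_1\pm u_j$ for $j\notin\mathcal V$. The *cell* of $\omega$ is the set of $\lambda$ at which all slacks are positive, $0<\alpha_i<1$ on $\mathcal E$, and $\operatorname{sign}(\beta_{\mathcal V})=s$. It is a convex polygon, relatively open in $\{\lambda_1>0,\lambda_2\ge0\}$. A point is *regular* if it lies in a cell.

**Lemma 1.** *The pair $(\alpha,\beta)$ is unique at regular points, so cells are disjoint. It is unique and continuous on $\{\lambda_2>0\}$. Each fixed $\lambda$ is almost surely regular.*

**Proof.** Any primal solution satisfies the optimality conditions with any dual solution. At a regular point, the strict inequalities therefore force every solution to satisfy (4). If $\lambda_2>0$, then $\beta$ is unique, and general position gives $e\le v$ and determines $\alpha$. Continuity follows from uniqueness and compactness.

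If $\lambda_2=0$, take an extreme point of the solution set. Its matrix $A$ has trivial null space, so $e=v$. In all cases, then, some candidate is a solution. It fails to be strict only if $\alpha_i\in\{0,1\}$ for some $i\in\mathcal E$, or $|u_j|=\lambda_1$ for some $j\notin\mathcal V$. These are nontrivial algebraic conditions on $Z$. For the first, take $b=0$ and $A=t(I,0)$, and vary $t$. For the second, note that $\alpha$ does not involve column $j$. ∎

Write $\omega(\lambda)$ for the pattern at a regular point. The *number of steps* $N(\gamma)$ of a continuous route is the supremum of the number of changes of pattern, over finite sequences of regular points taken in order along $\gamma$. For a segment, it is the number of cells met, minus one.

### 2.2. Main results

There is an event $\mathcal G$, with $P(\mathcal G^c)\le C\exp(-cn)$, for which the following three theorems hold. Routes are nonrandom.

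**Theorem 1.** *For every line segment $\gamma\subset\Lambda$, we have $E[N(\gamma);\mathcal G]\le CT(\gamma)$, and*

$$P\Big\{N(\gamma)<\frac{T(\gamma)}{4t}\Big\}\le C\exp(-ct^{2/3})\qquad\text{for }1\le t\le T(\gamma).$$

So $N(\gamma)/T(\gamma)$ is bounded away from $0$ and $\infty$ in probability whenever $T(\gamma)\to\infty$. As in Bernoulli's problem, the straight route need not be the fastest. Put

$$d(\lambda,\lambda')=\frac{\sqrt n\,|\lambda-\lambda'|_n}{(1+\lambda_2+\lambda_2'+|\lambda-\lambda'|_n)^{1/2}}.$$

**Theorem 2.** *(a) Let $\lambda,\lambda'\in\Lambda$ and $d=d(\lambda,\lambda')$. Some route $\gamma$ from $\lambda$ to $\lambda'$, made of three segments parallel to the axes, has $E[N(\gamma);\mathcal G]\le Cd$. Every route $\gamma$ in $\Lambda$ from $\lambda$ to $\lambda'$ has $P\{N(\gamma)<d/(4t)\}\le C\exp(-ct^{2/3})$ for $1\le t\le d$.*

*(b) If $K_0\sqrt n\le\lambda_1\le K\sqrt n$, the whole path $\gamma=\{\lambda_1\}\times[0,\infty)$ has $E[N(\gamma);\mathcal G]\le Cn$.*

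For large $\lambda_2$ the solution is explicit, since $\alpha=\mathbf 1$. By (b), the algorithm for fixed $\lambda_1$ therefore typically solves the $L_1$-norm SVM exactly in $O(n)$ steps. By Theorem 1, reaching the same solution along the $L_1$-norm SVM path takes at least order $n^{3/2}$ steps.

**Theorem 3.** *Let $M$ be the number of cells that meet $\Lambda$. Then $E[M;\mathcal G]\le Cn^2\log n$, and $P\{M<n^2\log n/t\}\le C/t$ for $t\ge1$.*

## 3. Distribution of the DrSVM

We use standard bounds for the singular values of Gaussian matrices (Davidson and Szarek (2001)). We also use two facts about log-concave laws (Brascamp and Lieb (1976) and Lovász and Vempala (2007)).

- **(F1)** Marginals and independent sums preserve log-concavity. Conditioning a Gaussian vector on a convex set does not increase the variance of a coordinate.
- **(F2)** A log-concave density on the line with mean $x_0$ and standard deviation $\varsigma$ is at most $(C/\varsigma)\exp(-c|x-x_0|/\varsigma)$. It is at least $c/\varsigma$ when $|x-x_0|\le c\varsigma$.

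### 3.1. Typical solutions

Put

$$\sigma=\|\beta\|,\qquad \rho=\|\alpha\|,\qquad q=\lambda_1\|\beta\|_1+\lambda_2\sigma^2,\qquad \xi=\mathbf 1^\top\alpha-q.$$

At a solution, $q=\beta^\top u=\alpha^\top m$, so $\xi$ is the total hinge loss. Clearly $\xi\le n$. We may write $Z=\bar Z+\kappa^{-1/2}G$, where $G$ has independent standard normal entries and is independent of $\bar Z$.

**Lemma 2.** *There are positive constants $C_0,\delta,\varepsilon$ and an event $\mathcal G_0$, with $P(\mathcal G_0^c)\le C\exp(-cn)$, on which $\|Z\|,\|\bar Z\|\le C_0\sqrt n$ and*

$$\ell\ge\delta n,\qquad \xi\ge\delta n,\qquad \varepsilon n\le v\le p/2,\qquad \sigma\asymp\frac{n}{n+\lambda_2} \tag{6}$$

*at every regular $\lambda$ with $K_0\sqrt n\le\lambda_1\le K\sqrt n$.*

**Proof.** The norm bounds are standard. Choose $\delta$ so that $P(z_i^\top x\le-1)\ge2\delta$ for all unit vectors $x$. Half-spaces whose normals have at most $\varepsilon_0n$ nonzero entries cut out $\exp\{O(\varepsilon_0\log(1/\varepsilon_0))n\}$ subsets of $2n$ points. Take $\varepsilon_0\le1/(2\kappa)$ small. By the inequality of Vapnik and Chervonenkis (1971), outside an exponentially small event, every such sparse unit $x$ has $z_i^\top x\le-1$ for at least $\delta n$ indices.

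Set $K_0=C_0/\sqrt{\varepsilon_0}$. Since $v\lambda_1^2\le\|u\|^2\le C_0^2n^2$, we get $v\le\varepsilon_0n$. Hence $\ell\ge\delta n$ and $\xi\ge\delta n(1+\sigma)$, which gives $\sigma\le1/\delta$. Also $\lambda_2\sigma\le\|u\|\le C_0n$.

For the lower bounds on $v$ and $\sigma$, fix $\mathcal V$ with $v\le\varepsilon n$, and condition on $\bar Z$ and on the columns $Z_{\mathcal V}$. Consider a set $\mathcal L=\{i:z_i^\top x<1\}$ of size at least $\delta n$, with $x$ supported on $\mathcal V$. The coordinates of $Z^\top\mathbf 1_{\mathcal L}$ outside $\mathcal V$ are independent normals with variance at least $\delta n/\kappa$. Each exceeds $(K+1)\sqrt n$ in absolute value with probability at least $c$. So, with probability at least $1-\exp(-c_2n)$,

$$\operatorname{dist}\big((Z^\top\mathbf 1_{\mathcal L})_{\mathcal V^c},\,[-K\sqrt n,K\sqrt n]^{\mathcal V^c}\big)\ge c_1n, \tag{7}$$

where $c_1$ and $c_2$ do not depend on $\varepsilon$. There are $\exp\{O(\varepsilon\log(1/\varepsilon))n\}$ choices of $\mathcal V$ and $\mathcal L$. For small $\varepsilon$, we may thus assume (7) for all of them.

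A regular solution with $v\le\varepsilon n$ has $\|u-Z^\top\mathbf 1_{\mathcal L}\|\le C_0\sqrt{ne}\le C_0\sqrt\varepsilon\,n$. For small $\varepsilon$, this contradicts (7).

Finally, $n-\ell\le\|m\|^2\le C_0^2n\sigma^2$, so $\|u-Z^\top\mathbf 1\|\le C_0^2n\sigma$. The distance from $u$ to $[-\lambda_1,\lambda_1]^p$ is $\lambda_2\sigma$. Then (7) with $\mathcal V=\emptyset$ gives $(C_0^2n+\lambda_2)\sigma\ge c_1n$. ∎

We call a triple $\theta=(\omega,\alpha,\beta)$ *typical* if it satisfies (6), and *nearly typical* if it does so with $\delta/2$ in place of $\delta$.

### 3.2. The exact density

Fix $\lambda$. We obtain the law of the fitted triple by using the optimality conditions as a change of variables. Zhou (2014) used this idea for the lasso. Here the randomness is in the design, and the Jacobian changes the law of $A$.

For $\beta\neq0$, put

$$\nu=\mu^\top\beta,\quad \tau^2=\beta^\top\Sigma\beta,\quad h=\Sigma\beta/\tau^2,\quad \Sigma_\beta=\Sigma-\tau^2hh^\top,\quad \Gamma=(\Sigma_\beta)_{\mathcal{VV}},\quad Q=I-\alpha\alpha^\top/\rho^2.$$

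Let $\varphi$ be the $N(\nu,\tau^2)$ density, and let $\Phi=\int_1^\infty\varphi$. Let $\Psi_\ell$ be the $\ell$-fold convolution of $x\mapsto\varphi(1-x)1_{x>0}$. For $u$ with $u_{\mathcal V}=\lambda_1s+\lambda_2\beta_{\mathcal V}$, put

$$u^\circ=u-(\mathbf 1^\top\alpha)(\mu-\nu h)-qh.$$

Let $P_0$ be the Gaussian law of an $e\times v$ matrix with

$$\text{mean }\ \mathbf 1\{\mu+(1-\nu)h\}_{\mathcal V}^\top+\frac{\alpha_{\mathcal E}(u^\circ_{\mathcal V})^\top}{\rho^2}\quad\text{and covariance }\ \Big(I-\frac{\alpha_{\mathcal E}\alpha_{\mathcal E}^\top}{\rho^2}\Big)\otimes\Gamma, \tag{8}$$

and let $D=D(\theta)=E_0\det(AA^\top)$.

**Lemma 3.** *Let $\omega$ have $\ell,v\ge1$. On the event $\{\omega(\lambda)=\omega\}$, the vector $(\alpha_{\mathcal E},\beta_{\mathcal V})$ has subprobability density*

$$f(\theta)=\lambda_2^k\,D\,\varphi(1)^e\,\Phi^{|\mathcal R|}\,\Psi_\ell(\xi)\,J(\beta)\,\rho^{1-p}\int_{(-\lambda_1,\lambda_1)^{\mathcal V^c}}\exp\Big\{-\frac{(u^\circ)^\top\Sigma^{-1}u^\circ}{2\rho^2}\Big\}\,du_{\mathcal V^c} \tag{9}$$

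*on $\{0<\alpha_{\mathcal E}<1,\ \operatorname{sign}\beta_{\mathcal V}=s\}$, where $J$ depends on $\theta$ only through $\beta$. Given $\theta$, the law $P_\theta$ of $A$ has density $\det(AA^\top)/D$ with respect to $P_0$.*

**Proof.** Write (4) as $F(x)=0$, where $x=(\alpha_{\mathcal E},\beta_{\mathcal V})$. For $x$ in the stated domain, $F(x)$ is a nondegenerate Gaussian vector. Call its density $p_x$. For the unique zero $\hat x$ and a test function $\phi$ supported in the domain, the Kac–Rice formula (Azaïs and Wschebor (2009, Chapter 6)) states that

$$E\phi(\hat x,Z)=\int E\big[\lambda_2^k\det(AA^\top)\,\phi(x,Z)\mid F(x)=0\big]\,p_x(0)\,dx.$$

This is an identity between measures, so $\phi$ may include the indicator that all slacks are positive.

For fixed $x$, write $Z=\mathbf 1\mu^\top+(m-\nu\mathbf 1)h^\top+Z^\circ$. The rows of $Z^\circ$ are independent $N(0,\Sigma_\beta)$, and the three objects $m$, $(Z^\circ)^\top\alpha$ and $QZ^\circ$ are independent. The condition $F(x)=0$ says that

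$$m_{\mathcal E}=\mathbf 1,\qquad \alpha^\top m=q,\qquad ((Z^\circ)^\top\alpha)_{\mathcal V}=u^\circ_{\mathcal V}.$$

The Jacobian of this linear reformulation depends only on $\beta$.

Under this condition, $A$ is the mean in (8) plus $(QZ^\circ)_{\mathcal{EV}}$. It therefore has law $P_0$ and is independent of the slacks. The conditions on $m$ contribute $\varphi(1)^e\Phi^{|\mathcal R|}\Psi_\ell(\xi)$. The vector $(Z^\circ)^\top\alpha$ has the law of $N(0,\rho^2\Sigma)$ conditioned to lie in $\beta^\perp$, and contributes the remaining factors. ∎

### 3.3. The elbow matrix

**Lemma 4.** *Let $\lambda\in\Lambda$, and let $\theta$ be nearly typical.*

*(a) If $\theta'$ is nearly typical, has the same $\beta$ and has $e+1\le v$ elbow points, then $D(\theta')\asymp kD(\theta)$.*

*(b) In (5), $E_\theta\|Pw\|^2\lesssim k\|w\|^2/n$ and $E_\theta[\|\dot\alpha\|^2;\|A\|\le C_0\sqrt n]\lesssim\|w\|^2/(k+1)$.*

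*(c) If $e\gtrsim n$ and $1\le j\le n$, then with $P_\theta$-probability at least $1-C\exp(-cj)$,*

$$\|Q\dot\alpha\|\gtrsim\|\dot\alpha\|+\|w\|/\sqrt{k+j}.$$

**Proof.** Let $H=\beta_{\mathcal V}^\perp$, which has dimension $v'=v-1\asymp n$. A subscript $H$ denotes projection onto $H$. The matrix $\Gamma$ has eigenvalue $\Gamma_0=0$ along $\beta_{\mathcal V}$, and eigenvalues $\Gamma_1,\dots,\Gamma_{v'}\in[\kappa^{-1},\kappa]$ on $H$. We use these eigenvectors as coordinates. In (8), the mean has norm $O(\sqrt n)$, and the first factor of the covariance has eigenvalues in $[\ell/\rho^2,1]\subset[\delta/2,1]$.

*Gram determinants.* Let $W_r$ have $r$ independent $N(0,\Gamma)$ rows, and let $\Delta_r=E\det(W_rW_r^\top)$. Adding one row multiplies the determinant by its squared distance from the other rows, so

$$\Delta_{r+1}\asymp(v'-r)\Delta_r. \tag{10}$$

Write $\operatorname{Gr}$ for the Gram determinant of a list of rows, and let $X$ have $j\le3$ fixed rows. Distinct maximal minors of $W_r$ are orthogonal in $L^2$. Hence the Cauchy–Binet and Laplace expansions give

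$$E\operatorname{Gr}(X,W_r)=r!\sum_{|I|=j}\det(X_I)^2\,S_r(\Gamma_i:i\notin I),$$

where $S_r$ is the elementary symmetric polynomial. Exchanging one positive eigenvalue for another changes $S_r$ by a factor of at most $\kappa^2$. Deleting $j'$ positive eigenvalues at random multiplies $S_r$ on average by $(v'-r)_{j'}/(v')_{j'}$. Therefore

$$E\operatorname{Gr}(X,W_r)\asymp\Delta_r\sum_{|I|=j}\det(X_I)^2\,\frac{(v'-r)_{|I\setminus\{0\}|}}{n^{|I\setminus\{0\}|}}. \tag{11}$$

*Part (a).* We have $D=1$ if $e=0$, and $D\asymp n$ if $e=1$. For $e\ge2$, choose an orthonormal basis of $\mathbb R^{\mathcal E}$ whose first vector is $\mathbf 1/\sqrt e$ and whose first two vectors have $\alpha_{\mathcal E}$ in their span. In this basis $A$ has rows $a_1,a_2,W$. Under $P_0$, the matrix $W$ is a copy of $W_r$ with $r=e-2$, independent of $(a_1,a_2)$. Note that $v'-r=k+1$.

The zeroth coordinates of $a_1$ and $a_2$ are $\sqrt e/\sigma$ and $0$. Also $E_0\|a_2\|^2\asymp n$ and $E_0\operatorname{Gr}(a_{1H},a_2)\asymp n^2$. By (11) and (10),

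$$D\asymp\Delta_r(k+1)(e+k)\asymp n(k+1)\Delta_r\asymp n\Delta_{e-1}. \tag{12}$$

Part (a) now follows from (10), and from $k\asymp n$ when $e=0$.

*Part (b).* If $e\le1$, then $k\asymp n$, $\|Pw\|\le\|w\|$ and $\det(AA^\top)\|\dot\alpha\|^2\le e\|w\|^2$, which suffices. Let $e\ge2$. We have $\det(AA^\top)\|Pw\|^2=\operatorname{Gr}(a_1,a_2,w,W)$. By (11), its $P_0$-mean is at most $C\Delta_r(k+1)k\|w\|^2$. Dividing by (12) gives the first bound.

Let $(t_1,t_2,t')$ be the coordinates of $\dot\alpha_{\mathcal E}$ in the new basis, so that

$$w-Pw=t_1a_1+t_2a_2+x,\qquad x=W^\top t'. \tag{13}$$

Projecting orthogonally to $a_2$ and the rows of $W$ shows that $\det(AA^\top)t_1^2\le\operatorname{Gr}(w,a_2,W)$. By (11) and (12), $E_\theta t_1^2\lesssim\|w\|^2/n$. The same holds for $t_2$.

Let $U$ be the row space of $W$. The quantities $t_1$, $t_2$, $x$ and $\det(AA^\top)/\det(WW^\top)$ depend only on $(a_1,a_2,U)$. Condition on this triple, and regard $W$ as an $r\times r$ matrix on $U$. By the linear Blaschke–Petkantschin formula (Schneider and Weil (2008, Theorem 7.2.1)), its density under $P_\theta$ is proportional to

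$$|\det W|^{v'-r+2}\exp\{-\operatorname{tr}(W\Gamma^{-1}W^\top)/2\},$$

with the inverse taken on $H$. Thus $W^\top W$ is Wishart with $v'+2$ degrees of freedom. By Muirhead (1982, Theorem 3.2.12),

$$\|t'\|^2=x^\top(W^\top W)^{-1}x=\frac{x^\top\Gamma^{-1}x}{\chi^2}\asymp\frac{\|x\|^2}{\chi^2}, \tag{14}$$

where $\chi^2$ is chi-squared with $v'+3-r=k+4$ degrees of freedom, independent of $(a_1,a_2,U)$. When $\|a_1\|,\|a_2\|\le C_0\sqrt n$, (13) gives $\|x\|^2\lesssim\|w\|^2+nt_1^2+nt_2^2$. Since $E\chi^{-2}=1/(k+2)$, the second bound follows.

*Part (c).* We first compare $P_\theta$ with $P_0$. Under $P_0$, $\det(WW^\top)$ is a product of independent chi-squared variables with $v',\dots,v'-r+1$ degrees of freedom and an independent factor $\det(O^\top\Gamma O)$. Here $O$ is a uniform orthonormal $r$-frame in $H$. For the product of chi-squared variables, the ratio of second moment to squared mean is at most $\prod_{i\le v'}(1+2/i)\lesssim n^2$.

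The function $\log\det(O^\top\Gamma O)$ has gradient of Hilbert–Schmidt norm at most $2\kappa^2\sqrt r$. An $L$-Lipschitz function on $SO(v')$ is sub-Gaussian with variance proxy $CL^2/v'$ (Anderson, Guionnet and Zeitouni (2010, Theorem 4.4.27)). So the same ratio is bounded for the last factor.

Since $\det(AA^\top)\le\|a_1\|^2\|a_2\|^2\det(WW^\top)$, we get $E_0\det(AA^\top)^2\lesssim n^4D^2$. Hence $P_\theta(B)\lesssim n^2P_0(B)^{1/2}$ for every event $B$.

The following hold with probability at least $1-C\exp(-cn)$ under $P_0$, and therefore under $P_\theta$:

- $\|A\|\lesssim\sqrt n$;
- $\|Wy\|\gtrsim\sqrt n\|y\|$ for all $y$ in the span of $w_H,a_{1H},a_2$;
- $\|w_H-t_1a_{1H}-t_2a_2\|\gtrsim\|w_H\|+\sqrt n(|t_1|+|t_2|)$ for all real $t_1,t_2$.

For the third, project orthogonally to $w_H$ and to the means of $a_{1H}$ and $a_2$. This bounds $\sqrt n(|t_1|+|t_2|)$, and the triangle inequality then bounds $\|w_H\|$.

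Take $y=w_H-t_1a_{1H}-t_2a_2$. By (13), $Wy=Wx$, so $\|x\|\gtrsim\|y\|$. Next, take the inner product of (13) with $a_1$. Since $a_1^\top Pw=0$ and $\sqrt e/\sigma\gtrsim\sqrt n$, the zeroth coordinate of $w$ is at most $C\{\|w_H\|+\|x\|+\sqrt n(|t_1|+|t_2|)\}$ in absolute value. Altogether,

$$\|x\|\gtrsim\|w\|+\sqrt n(|t_1|+|t_2|).$$

With probability at least $1-\exp(-j)$, we have $\chi^2\lesssim k+j\lesssim n$. Then (14) gives $\|t'\|\gtrsim\|w\|/\sqrt{k+j}+|t_1|+|t_2|$. The basis vectors that carry $t'$ are orthogonal to $\alpha$, so $\|Q\dot\alpha\|\ge\|t'\|$. ∎

### 3.4. The number of selected variables

The $L_1$-norm SVM selects exactly as many variables as it has elbow points. We now show that the excess $k$ of the DrSVM obeys the moment bounds of a Poisson variable with mean of order $\lambda_2$. The comparison (15) below is in the spirit of the Poisson identity of Chen (1975). Let $\mathcal T$ be the event that the fitted triple is typical.

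**Theorem 4.** *For $\lambda\in\Lambda$ and $1\le j\le\delta n/2$,*

$$E[(k)_j;\mathcal T]\le(C\lambda_2)^j,\qquad E\Big[\frac1{k+1};\mathcal T\Big]\le\frac C{1+\lambda_2},\qquad P(e<cn)\le C\exp(-cn).$$

**Proof.** If $\lambda_2=0$, then $k=0$ and Lemma 2 suffices. Let $\lambda_2>0$. Suppose that $\theta'$ arises from a triple $\theta$ with $k\ge1$ by moving one point from $\mathcal L$ to $\mathcal E$ and giving it any multiplier in $(0,1)$. If both triples are nearly typical, we claim that

$$k\,f(\theta)\asymp\lambda_2\,f(\theta'). \tag{15}$$

By Lemma 4(a), the move multiplies $\lambda_2^kD$ by a factor of order $k/\lambda_2$. We check that the rest of (9) changes by a bounded factor.

We have $\varphi(1)\asymp1$. The quantities $\mathbf 1^\top\alpha$, $\xi$ and $\rho^2\asymp n$ each change by at most $1$. The vector $u^\circ$ has norm $O(n)$ and changes by $O(1)$. This controls $\rho^{1-p}$ and the integral.

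For $\Psi_\ell$, tilt $\varphi(1-x)1_{x>0}$ exponentially to a probability density with mean $\xi/\ell\in[\delta/2,2/\delta]$. By compactness, the tilting parameter is bounded, and the normalizing constant and the variance are of order $1$. By (F1) and (F2), the sums of $\ell$ and of $\ell-1$ tilted variables both have density of order $n^{-1/2}$ within distance $1$ of $\xi$. Undoing the tilt gives $\Psi_\ell(\xi)\asymp\Psi_{\ell-1}(\xi')$. This proves (15).

Starting from a typical triple, we can apply (15) to an ordered list of $j$ points. A pattern has $(\ell)_j$ such lists, and each resulting pattern arises from $(e+j)_j$ of them. Integrate, sum over patterns, and use the fact that $f$ has total mass at most $1$. This gives

$$E\Big[\frac{(\ell)_j\,(k)_j}{(e+j)_j};\mathcal T\Big]\le(C\lambda_2)^j. \tag{16}$$

The first bound follows, since $(\ell)_j\ge(\delta n/2)^j$.

For the third, take $j=\lfloor\varepsilon'n\rfloor$ with $\varepsilon'$ small. On $\mathcal T\cap\{e\le j\}$ we have $(k)_j\ge(\varepsilon n/2)^j$ and $(e+j)_j\le(2j)^j$. By (16), this event has probability at most $(C\varepsilon')^j\le2^{-j}$.

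Using (15) in the other direction gives $E[\lambda_2e/(k+1);\mathcal T]\lesssim n$. On $\mathcal T$ we have $\varepsilon n/(k+1)\le e/(k+1)+1$. As $\lambda_2\le Kn$, the second bound follows. ∎

## 4. Counting the Steps

### 4.1. Distribution of the slacks

Fix $\lambda$ with $K_0\sqrt n\le\lambda_1\le K\sqrt n$, and a direction $\dot\lambda$. For $0<\eta<\delta/2$, define

$$I_\eta=\frac1\eta\sum_g1\{g<\eta\}\,|\dot g|,$$

where $g$ runs over the slacks of $\omega(\lambda)$. We treat the two kinds of slack separately, for a typical fitted triple.

**Inactive variables**

Condition on $\omega(\lambda)$, $\bar Z$ and $Z_{\mathcal V}$, and suppose that $\|\bar Z\|\le C_0\sqrt n$. Then $\alpha$ and $\dot\alpha$ are fixed. Put $\zeta=\|Q\dot\alpha\|$, and let $\bar z^j$ be column $j$ of $\bar Z$. The columns of $Z$ outside $\mathcal V$ are independent, each $N(\bar z^j,\kappa^{-1}I)$ conditioned on $|u_j|<\lambda_1$.

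The log-density of $u_j$ on $(-\lambda_1,\lambda_1)$ has slope $O(n^{-1/2}+|\alpha^\top\bar z^j|/n)$. So the density is bounded by the same order, and it is of order $n^{-1/2}$ throughout when $|\alpha^\top\bar z^j|\lesssim\sqrt n$. Given $u_j$,

$$\dot u_j\sim N\Big(\frac{u_j\,\alpha^\top\dot\alpha}{\rho^2}+(Q\dot\alpha)^\top\bar z^j,\ \frac{\zeta^2}{\kappa}\Big), \tag{17}$$

and the first term of the mean is $O(\|\dot\alpha\|)$. Moreover,

$$\sum_j(\alpha^\top\bar z^j)^2\lesssim n^2,\qquad\sum_j\{(Q\dot\alpha)^\top\bar z^j\}^2\lesssim n\zeta^2. \tag{18}$$

By the Cauchy–Schwarz inequality, the contribution of these slacks to $I_\eta$ has conditional mean at most $CX$, where

$$X=\sqrt n\,(\|\dot\alpha\|+|\dot\lambda_1|).$$

**Points off the elbow**

Let $\lambda_2>0$. Condition instead on $\omega(\lambda)$, on the rows in $\mathcal E$, and on the average $z_*$ of the rows in $\mathcal L$. These determine $\alpha$, $\beta$, $u$ and their derivatives. Suppose that $\|z_*\|\le C_0/\sqrt\delta$, as is the case on $\mathcal G_0$.

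The margins in $\mathcal R$ are independent $N(\nu,\tau^2)$ variables conditioned to exceed $1$. Their densities are $O(\sigma^{-2})$.

Independently, the slacks in $\mathcal L$ form an exchangeable Gaussian vector with sum $\xi$, conditioned to be positive. By (F1), each is log-concave, with mean at least $\delta$ and variance at most $\tau^2$. By (F2), its density on $(0,\eta)$ is $O(\sigma)$. This remains true after conditioning on the value, below $\eta$, of one other slack.

Given all the margins, $z_i$ is Gaussian with covariance at most $\Sigma$. Its mean is $\mu+(m_i-\nu)h$ for $i\in\mathcal R$, and $z_*+(m_i-z_*^\top\beta)h$ for $i\in\mathcal L$. When $|m_i-1|<\eta$, the conditional $L^2$ norm of $\dot m_i=z_i^\top\dot\beta$ is therefore $O(\|\dot\beta\|/\sigma)$. The contribution of these slacks to $I_\eta$ has conditional mean at most $CY$, where

$$Y=(n+|\mathcal R|\sigma^{-3})\,\|\dot\beta\|.$$

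**Combined bound**

Put $\mathcal B=\mathcal T\cap\{\|A\|\le C_0\sqrt n\}$. We have shown that, for $\lambda_2>0$,

$$E[I_\eta;\mathcal G_0]\lesssim E[X+Y;\mathcal B]. \tag{19}$$

If $\lambda\in\Lambda$ and $|\dot\lambda|_n=1$, then $\sigma\asymp1$ and $\|w\|\lesssim1$ on $\mathcal T$. So (5) and Lemma 4(b) give

$$E[X^2;\mathcal B\mid\theta]\lesssim\frac n{k+1},\qquad E[Y^2;\mathcal B\mid\theta]\lesssim\frac{nk}{\lambda_2^2}. \tag{20}$$

### 4.2. Separating two fits

**Lemma 5.** *Let $\lambda,\lambda'\in\Lambda$ and $t=\sqrt n\,|\lambda'-\lambda|_n/\sqrt{1+\lambda_2}$. Then*

$$P\{\omega(\lambda)=\omega(\lambda')\}\le C\exp(-ct^{2/3}).$$

**Proof.** We may assume that $t\ge1$. Put $\dot\lambda=\lambda'-\lambda$ and $j=\lceil ct^{2/3}\rceil$. Since $t\lesssim n^{3/2}$, we can arrange that $j\le\delta n/2$. By Lemma 2 and Theorem 4, outside an event of probability $C\exp(-cj)$, the event $\mathcal G_0$ holds and the fit at $\lambda$ has $e\ge cn$ and $k\lesssim\lambda_2+j$. The last bound uses Markov's inequality and $(k)_j\ge(k/2)^j$ for $k\ge2j$.

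We next show that $\|w\|\gtrsim|\dot\lambda|_n$. For fixed $(\mathcal E,\mathcal V,s)$, the squared distance from $As$ to the span of $\mathbf 1$ is $s^\top\Sigma_{\mathcal{VV}}s$ times a chi-squared variable with $e-1$ degrees of freedom. If $e,v\gtrsim n$, this distance is below $c'n$ with probability at most $(Cc')^{e-1}$. There are at most $2^n3^p$ choices of $(\mathcal E,\mathcal V,s)$. For small $c'$, all these distances therefore exceed $c'n$, outside an exponentially small event.

Since $Aw=\dot\lambda_1As+\dot\lambda_2\mathbf 1$, we get $\|w\|\gtrsim\sqrt n|\dot\lambda_1|$. Then $\sigma|\dot\lambda_2|\le\|w\|+\sqrt v|\dot\lambda_1|\lesssim\|w\|$, as required.

By Lemma 4(c), outside an event of probability $C\exp(-cj)$, the fit is typical, $\|\bar Z\|\le C_0\sqrt n$, and

$$\zeta\gtrsim\|\dot\alpha\|+|\dot\lambda_1|,\qquad \sqrt n\,\zeta\gtrsim\frac{\sqrt n\,|\dot\lambda|_n}{\sqrt{j(1+\lambda_2)}}\gtrsim t^{2/3}.$$

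These properties depend only on $\omega(\lambda)$, $\bar Z$ and $Z_{\mathcal V}$, on which we now condition.

By (18), at least $p/4$ inactive variables $l$ have $|\alpha^\top\bar z^l|\lesssim\sqrt n$ and $|(Q\dot\alpha)^\top\bar z^l|\lesssim\zeta$. By (17), each of them independently satisfies

$$u_l>\lambda_1-\zeta\quad\text{and}\quad\dot u_l>\dot\lambda_1+\zeta$$

with probability at least $c\min(1,\zeta/\sqrt n)$. The candidate value of $u_l$ is affine in $\lambda$, so in that case it exceeds $\lambda_1'$ at $\lambda'$. Then $\lambda'$ is not in the cell of $\omega(\lambda)$. The probability that this happens for no $l$ is at most $\exp\{-c\min(n,\sqrt n\zeta)\}\le\exp(-ct^{2/3})$. ∎

### 4.3. Proof of Theorem 1

The event $\mathcal G$ is defined in Section 4.4 and is contained in $\mathcal G_0$. Suppose first that $\gamma$ does not lie in $\{\lambda_2=0\}$, and parametrize it with $|\dot\lambda|_n=1$. By Lemma 1 and Fubini's theorem, almost surely the cells cover all but finitely many points of $\gamma$.

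Consider a joint between two consecutive cells. The solution is continuous there. If the two patterns differ at a data point $i$, then $m_i=1$ at the joint, and $i$ is off the elbow in at least one of them. If they differ at a variable $j$, then $|u_j|=\lambda_1$ at the joint, and $j$ is inactive in one of them. In either case, a slack of one of the two patterns tends to zero at the joint. This contributes at least $1$ to $\int_\gamma I_\eta$ for all small $\eta$. Hence

$$N(\gamma)\le\liminf_{\eta\to0}\int_\gamma I_\eta. \tag{21}$$

By (19), (20) and Theorem 4,

$$E[I_\eta;\mathcal G_0]\lesssim\sqrt n\,E\Big[\frac1{\sqrt{k+1}}+\frac{\sqrt k}{\lambda_2};\mathcal T\Big]\lesssim\sqrt{\frac n{1+\lambda_2}}.$$

Here we used $E[\sqrt k;\mathcal T]\lesssim\min(\lambda_2,\sqrt{\lambda_2})$, which holds because $k$ is an integer. Fatou's lemma gives the upper bound.

If $\gamma$ lies in $\{\lambda_2=0\}$, every cell that meets $\gamma$ also meets all sufficiently small upward translates of $\gamma$. The upper bound follows from Fatou's lemma again.

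For the lower bound, cut $\gamma$ into $J=\lfloor T(\gamma)/t\rfloor$ pieces, each with $T\ge t$. Apply Lemma 5 to each piece, taking for $\lambda$ the endpoint with the smaller $\lambda_2$. The two endpoints share a pattern with probability at most $C\exp(-ct^{2/3})$. By Markov's inequality, $N(\gamma)\ge J/2\ge T(\gamma)/(4t)$, except with at most twice that probability. ∎

### 4.4. Proof of Theorem 2

(a) Put $R=|\lambda-\lambda'|_n$ and $L=\max(\lambda_2,\lambda_2',\sqrt n|\lambda_1-\lambda_1'|)$. Then $L\le Kn$ and $1+L\asymp1+\lambda_2+\lambda_2'+R$. Raise the second parameter to $L$, move the first to $\lambda_1'$, and lower the second to $\lambda_2'$. Each segment has $T\le2\sqrt nR/\sqrt{1+L}\lesssim d$, and Theorem 1 applies.

On an arbitrary route, put $J=\lfloor d/t\rfloor$. Mark the first points at which the $|\cdot|_n$-distance from $\lambda$ equals $jR/J$, for $j=0,\dots,J$. Consecutive marks are at least $R/J$ apart, and their second coordinates are at most $\lambda_2+R$. So Lemma 5 applies to each consecutive pair with a parameter of at least $t$. Markov's inequality finishes the proof as before.

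(b) We need one more event:

$$\|Z_{\mathcal{EV}}^\top x\|\ge c'\sqrt n\,\|x\|\quad\text{for all }x,\text{ whenever }v\ge\varepsilon n\text{ and }e\le v/2. \tag{22}$$

For a fixed unit $x$, the left side is below $2c'\sqrt n$ with probability at most $(Cc')^v$. On $\mathcal G_0$ it suffices to check a net of at most $(3C_0/c')^{v/2}$ unit vectors, for each of at most $2^{n+p}$ pairs of sets. So (22) fails with exponentially small probability when $c'$ is small.

On $\mathcal G_0$ we have $e\le C_0^2n\sigma^2$. By (6), there is thus a constant $K'\ge K$ such that $e\le v/2$ whenever $\lambda_2\ge K'n$. Let $\mathcal G$ be the intersection of $\mathcal G_0$, its version with $K'$ in place of $K$, and (22). By Section 4.3 with $K'$ in place of $K$, the range $\lambda_2\le K'n$ contributes $O(n)$ steps.

Now let $\lambda_2\ge K'n$ and $\vartheta=n/\lambda_2$. Let $\beta^{(i)}$ be the fit without point $i$. It is independent of $z_i$, and $\|\beta^{(i)}\|\le\sqrt n\|Z\|/\lambda_2$. Strong convexity gives $\|\beta-\beta^{(i)}\|\le\|z_i\|/\lambda_2$. By Markov's inequality for fourth moments,

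$$P(i\notin\mathcal L)\le P(\|z_i\|^2\ge\lambda_2/2)+P(z_i^\top\beta^{(i)}\ge1/2)\lesssim\vartheta^4.$$

So $E(e+|\mathcal R|)\lesssim n\vartheta^4$.

For $\dot\lambda=(0,1)$, (5) and (22) give $\|\dot\alpha\|=\|(AA^\top)^{-1}\mathbf 1\|\lesssim\sqrt e/n$ and $\|\dot\beta\|\le\sigma/\lambda_2$, where $\sigma\asymp\vartheta$. Both conditionings in Section 4.1 fix $A$, so this bound on $\dot\alpha$ can be kept on the right side of (19). Hence

$$E[I_\eta;\mathcal G]\lesssim E\sqrt{e/n}+(n+\vartheta^{-3}E|\mathcal R|)\,\vartheta/\lambda_2\lesssim n^2/\lambda_2^2.$$

The integral over $\lambda_2\ge K'n$ is $O(n)$, and (21) completes the proof. ∎

### 4.5. Proof of Theorem 3

**The lower bound**

Form a grid in $\Lambda$ whose row $j\ge0$ has $\sqrt{1+\lambda_2}=1+j/\sqrt n$, with spacing $\sqrt{1+\lambda_2}/n$ in $\lambda_1$. There are order $n$ rows, and row $j$ has order $n^2/(\sqrt n+j)$ points. So the grid has $S\asymp n^2\log n$ points.

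Fix a grid point $\lambda$ and $t\ge1$. The grid points $\lambda'$ with $\sqrt n|\lambda'-\lambda|_n\le t\sqrt{1+\lambda_2}$ lie in $O(t)$ rows, with $O(t^2)$ in each. By Lemma 5, the number $S'$ of ordered pairs of grid points in a common cell has mean $O(S)$. The Cauchy–Schwarz inequality gives $M\ge S^2/S'$, and Markov's inequality gives the claim.

**The upper bound**

Fix a pattern with $\ell\ge4$, and condition on $A$ and $b$. On the open set where $\lambda_2>0$ and its candidate has $\beta\ne0$, its slacks are smooth Gaussian fields. Any three of them that belong to distinct data points or variables have a nondegenerate joint law at each $\lambda$.

A smooth nondegenerate Gaussian field from an open subset of $\mathbb R^r$ to $\mathbb R^{r+1}$ almost surely has no zero (Azaïs and Wschebor (2009, Proposition 6.11)). So, almost surely, no three slacks vanish together, no two vanish together on a given line, and none vanishes at a given point. Each slack is affine up to a factor $\lambda_2$. Using countably many lines and points, we conclude that slacks vanishing at a common point have linearly independent gradients there.

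Now work on $\mathcal G$, and take any $\lambda\in\Lambda$ with $\lambda_2>0$. Let $\omega_0$ have $\mathcal L=\{i:\alpha_i=1\}$, $\mathcal R=\{i:\alpha_i=0\}$, and the support and signs of $\beta$. By continuity and (6), it has $\ell\ge4$ and $\beta\neq0$.

Near $\lambda$, a pattern can differ from $\omega_0$ only at indices whose slack vanishes at $\lambda$, and in only one way at each. If one slack vanishes, the nearby cells are locally two half-planes. If two vanish, we call $\lambda$ a *double point*, and at most four cells are nearby. Thus every vertex of a cell is a double point.

Let $\Lambda'=\Lambda\cap\{\lambda_2\ge\eta'\}$, with $\eta'>0$. By Theorem 1, the mean number of cells that meet the boundary of $\Lambda'$ is $O(n^{3/2})$ on $\mathcal G$. Every other cell that meets $\Lambda'$ has a vertex in it, almost surely in its interior. Letting $\eta'\to0$, it suffices to count double points in the interior of $\Lambda$.

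Use the coordinates $(\sqrt n\lambda_1,\lambda_2)$. At a double point, the two slacks map the cell of $\omega_0$ locally and diffeomorphically onto a quadrant. The number of double points is therefore at most

$$\liminf_{\eta\to0}\int_\Lambda\frac1{\eta^2}\sum_{g\ne g'}1\{g<\eta,\ g'<\eta\}\,|\det(\nabla g,\nabla g')|, \tag{23}$$

where the sum is over the slacks of $\omega(\lambda)$. If $g$ and $g'$ both belong to data points, the determinant vanishes when $k\le1$, because $\dot\beta$ lies in a space of dimension $k$. In the other cases we bound it by $\|\nabla g\|\|\nabla g'\|$.

Apply the two conditionings of Section 4.1, first for the variables and then for the data points. Distinct variables are conditionally independent. For two data points, use the bound on their joint density and the $L^2$ bounds on their derivatives. With $X$ and $Y$ summed over the two coordinate directions, the integrand in (23) has mean on $\mathcal G$ at most

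$$C\,E\big[X^2+XY+Y^21_{k\ge2};\mathcal B\big]\lesssim n\,E\Big[\frac1{k+1}+\frac{1_{k\ge1}}{\lambda_2}+\frac{k1_{k\ge2}}{\lambda_2^2};\mathcal T\Big]\lesssim\frac n{1+\lambda_2}.$$

The first inequality is (20) with the conditional Cauchy–Schwarz inequality. The second is Theorem 4 with $j=1$ and $j=2$. Both coordinates range over intervals of length $O(n)$, so the integral is $O(n^2\log n)$. Fatou's lemma completes the proof. ∎

## 5. Discussion

We have shown that one metric governs the complexity of the DrSVM. Its lengths count the steps of a path, its distances give the cost of the best route, and its area counts the pieces of the solution surface. The two algorithms of Wang, Zhu and Zou (2006) look symmetric, but their costs can differ by a factor of $\sqrt n$. Those authors also proposed tuning $\lambda_1$ at a large value of $\lambda_2$, and then tuning $\lambda_2$. If that large value is of order $n$, our results show that each of the two sweeps takes order $n$ steps in the window, for any fixed choice of $\lambda_1$ in the second.

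Several questions are not settled here.

- We omitted the intercept and took $p$ proportional to $n$. An intercept imposes $\sum_i y_i\alpha_i=0$, which the move in (15) would have to preserve. When $p\gg n$, the window must be chosen differently.
- The lower bound for fixed $\lambda_2$ applies to the whole path, but the matching upper bound is proved only inside the window. Our upper bounds also exclude an event of exponentially small probability.
- The routes in Theorems 1 and 2 do not depend on the data. We do not know whether an adaptive route can be much shorter.
- Relation (15) suggests that $k$ has a Poisson limit for fixed $\lambda_2$. Such a limit would be a first step toward the leading constants in Table 1.
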